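\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Detection Thresholds for Synaptic Noise in Large Networks of Neurons with Adaptive Asymmetric Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
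In the networks of Avitabile and MacLaurin each directed edge carries its own diffusion, but the neurons of the McKean--Vlasov limit feel only its mean output. We ask how much more is revealed by a complete recording of all $n$ neurons over a time $T\ge1$. We assume that the graph is known and has in-degrees at most $K$, that the edge outputs are bounded and have weight $1/K$, that each neuron has white noise in the direction of its input, and that either the edges are contracting or $T$ is bounded. We prove that two edge models whose outputs have the same moments up to order $m-1$, for every prescribed neuronal path, give recordings within $C\sqrt{nT}/K^{m-1}$ in total variation. The rate is attained for every $m\ge2$. For current-based synapses and bounded $T$ we compute the distance asymptotically in the critical regime. In their model of the visual cortex, with connection density $n^{-q}$, synaptic noise is undetectable if $Tn^{2q-1}\to0$ and is detectable with vanishing error if $Tn^{2q-1}\to\infty$. In the first regime, a diffusion with $O(n\log n)$ variables reproduces the joint law of all the neurons.
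\end{abstract}

\section{Introduction}

Mean-field theory replaces the input to a particle by an average over the population \cite{Sz}. Avitabile and MacLaurin \cite{AM} recently applied it to networks of neurons in which each edge $k\mapsto j$ carries a diffusion. This diffusion models a slow and unreliable synapse, and is driven by the presynaptic neuron $k$ and by a private Brownian motion. They derive an autonomous McKean--Vlasov limit, whose neurons feel an edge only through its mean output. The finite network is a much larger object. The simulations in \cite{AM} need about two million variables for about a thousand neurons, and this is what limits their size.

It is natural to ask whether all of this noise leaves a trace. Suppose that we know the graph and record every neuron without error for a time $T$, but do not see the edges. \emph{Can we tell that the edges are noisy, and which features of the noise can we tell?} Equivalently, how crudely can one model the edges without changing the joint law of the neurons?

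If a neuron averages $K$ inputs, the synaptic noise that it receives has variance of order $1/K$. A direct use of Girsanov's theorem adds up these variances, and gives a relative entropy of order $nT/K$. Since $K\le n$, this never tends to zero. We show that the correct scale is $nT/K^2$, and that it is the first of a sequence. Our standing assumptions are bounded Lipschitz edge outputs, neuronal noise in the direction of the input, and edges that contract (the last is not needed for bounded $T$).

\begin{itemize}
\item If two edge models agree in their first $m-1$ moments, their recordings are within $C\sqrt{nT}/K^{m-1}$ in total variation (Theorem \ref{thm:upper}). The constant does not depend on $T$ or on the graph. Nothing is assumed about the stability of the network, which may oscillate or have several attractors.
\item Suppose also that the output of an edge does not depend on the postsynaptic state. When $nT$ is of order $K^{2m-2}$, the distance is governed by the $L^2$ norm of the difference of the $m$th cumulants of the inputs, provided that this norm concentrates. It always does so for bounded $T$ (Theorem \ref{thm:sharp}). The rate is attained for every $m$ (Proposition \ref{prop:every}).
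\item In the cortical model of \cite{AM}, with connection density $n^{-q}$ and fixed $T$, synaptic noise is invisible for $q<1/2$ and detectable for $q>1/2$. On a dense graph it remains invisible until $T$ is of order $n$ (Corollary \ref{cor:cortex}).
\end{itemize}

There is now a substantial literature on mean-field limits with adaptive edges, for example \cite{Zh,Th,CP}. The closest work to \cite{AM} is that of Fournier and Zhou \cite{FZ}, who treat nonlinear noisy weights that depend on both endpoints. They couple a typical particle to its limit, with an error of order $n^{-1/2}$ on bounded time intervals. Sharp entropy estimates for classical mean-field diffusions \cite{La} give closeness to a product law for $o(n)$ particles. We compare two interacting systems instead, and this lets us keep all $n$ neurons and let $T$ grow. Central limit theorems on sparse graphs are proved in \cite{CLP,SY}. The degree $\sqrt n$ appears as a threshold in \cite{SY}, where it concerns the fluctuations of the empirical measure on a static graph. The papers \cite{DF,CLO} estimate the density of a hidden static graph from the activity of its nodes. We have not found the detection of edge noise treated in this literature.

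Several of our tools come from elsewhere. The principle that a weak signal in Gaussian noise is seen through its first unmatched moment is known for independent samples \cite{BNR,BBE}. Averaging a Girsanov density over the disorder, one row at a time, is a standard step in spin glass dynamics \cite{BG,DLZ}. Revealing a hidden state in the remote past in order to control a filter goes back to Birch \cite{Bi}. The work here is to carry the moment principle through a system with feedback, in which the hidden signals are driven by the recorded ones, with no loss in $T$ and no logarithmic factors. We do not use any limit theorem from \cite{AM}.

Section \ref{sec:model} describes the model and Section \ref{sec:results} states the results. Section \ref{sec:application} applies them to the visual cortex. Section \ref{sec:outline} reduces the theorems to four lemmas, which are proved in Section \ref{sec:details}. The Appendix contains the examples that attain the rate.

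\subsection{Notation}

We write $\mathbb N_n=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\Phi$ for the standard normal distribution function. The total variation distance is $\TV(\bP,\bP')=\sup_A|\bP(A)-\bP'(A)|$. Thus $1-\TV$ is the smallest possible sum of the two error probabilities of a test. The letters $C$ and $\nu$ denote large and small positive constants, which may change from line to line. They may depend on the constants in the hypotheses, the dimension $c'$ of the input, the order $m$ and the exponent of an $L^p$ norm. They never depend on $n$, $K$, $T$ or the graph.

\section{Model Outline}\label{sec:model}

Fix a digraph on $\mathbb N_n$ without self-loops. Let $\cN_j$ be the set of neurons that project to $j$, and suppose that $|\cN_j|\le K\le n$ for all $j$. Let $T\ge1$. The state $u^j_t\in\R^c$ of neuron $j$ solves
\begin{align}
du^j_t&=f_j(t,u^j_t)\,dt+\sigma_j(u^j_t)\,dB^j_t,\label{eq:u}\\
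dB^j_t&=b^j_t\,dt+dW^j_t,\qquad b^j_t=\frac1K\sum_{k\in\cN_j}F_{jk}(u^j_t,z^{jk}_t).\label{eq:B}
\end{align}
Here $B^j$, $b^j$ and $W^j$ take values in $\R^{c'}$. The state $z^{jk}_t\in\R^d$ of the edge $k\mapsto j$ solves
\begin{equation}\label{eq:z}
dz^{jk}_t=G_{jk}(z^{jk}_t,u^k_t)\,dt+\gamma_{jk}(z^{jk}_t,u^k_t)\,dW^{jk}_t .
\end{equation}
All of the Brownian motions are independent. Positions, cell types and signs are absorbed in the indices of the coefficients.

\begin{hypothesis}\label{hyp:reg}
There is a constant $C_0$ such that the following hold for all $j$ and $k$.
\begin{itemize}
\item $f_j$ is continuous, is locally Lipschitz in $u$, and satisfies $\langle u-v,f_j(t,u)-f_j(t,v)\rangle\le C_0|u-v|^2$.
\item $\sigma_j$, $F_{jk}$ and $\gamma_{jk}$ are bounded by $C_0$ and are $C_0$-Lipschitz. The $c\times c'$ matrix $\sigma_j(u)$ is injective for every $u$.
\item $G_{jk}$ is locally Lipschitz, and is $C_0$-Lipschitz in $u$.
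\item The $u^j_0$ are constants. The $z^{jk}_0$ are independent of each other and of the Brownian motions, and $\E|z^{jk}_0-\E z^{jk}_0|^2\le C_0$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hyp:memory}
For all $j,k,z,w,u$,
\[
2\langle z-w,G_{jk}(z,u)-G_{jk}(w,u)\rangle+|\gamma_{jk}(z,u)-\gamma_{jk}(w,u)|^2\le-2\nu_0|z-w|^2 .
\]
Either $\nu_0>0$, or $\nu_0$ is any real number and $T\le T_0$ for a fixed $T_0$.
\end{hypothesis}

These are standard conditions for a unique strong solution. Note that Hypothesis \ref{hyp:memory} concerns one edge with a given input, and places no restriction on the strength of the coupling.

\begin{remark}
The network of \cite[Section 2]{AM} has this form if self-loops are removed, the in-degrees are $O(n\varphi_n)$ for their sparsity factor $\varphi_n$, and their neuronal diffusion matrix has a bounded inverse. Their one-sided Lipschitz condition gives Hypothesis \ref{hyp:memory} for bounded $T$. Taking $c'<c$ also allows FitzHugh--Nagumo neurons in which only the voltage receives input and noise.
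\end{remark}

An \emph{edge model} is a choice of the functions $F_{jk},G_{jk},\gamma_{jk}$ and of the laws of the $z^{jk}_0$. The \emph{recording} is the family $(u^j_t)_{j\in\mathbb N_n,\,t\le T}$. We compare two edge models on the same neurons and the same graph, and write $\bP_1,\bP_2$ for the laws of their recordings. If a quantity $Y$ is defined for each model, $[Y]^1_2$ denotes its value in the first minus its value in the second.

To describe an edge in isolation, prescribe continuous paths $u=(u^j)$ and solve \eqref{eq:z} with this input. Write $\E'$ for the expectation over the initial state and noise of the edges, and set
\[
y^{jk}_t=F_{jk}(u^j_t,z^{jk}_t),\qquad \eta^{jk}_t=y^{jk}_t-\E'y^{jk}_t .
\]
The solution can be chosen jointly measurable in the input and the noise \cite{Ka}.

\begin{definition}\label{def:agree}
Let $m\ge2$. Two edge models \emph{agree to order $m-1$} if
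\[
\big[\E'(y^{jk}_{t_1}\otimes\dots\otimes y^{jk}_{t_r})\big]^1_2=0
\]
for every edge, every prescribed $u$, every $r\le m-1$ and all times $t_1,\dots,t_r$.
\end{definition}

The \emph{averaged model} of an edge model has the output $\E'y^{jk}_t$, which is a deterministic functional of the past of $u$. It has no edge noise, and its recording is defined by Girsanov's theorem. When $m=2$, we allow the second model to be the averaged model of the first.

\section{Main Results}\label{sec:results}

Throughout, both models satisfy Hypotheses \ref{hyp:reg} and \ref{hyp:memory} (apart from the averaged model just described) and agree to order $m-1$. Set
\[
\eps_n=\frac{nT}{K^{2m-2}} .
\]

\begin{theorem}\label{thm:upper}
There is a constant $C$, independent of $n$, $K$, $T$ and the graph, such that
\[
\TV(\bP_1,\bP_2)\le C\sqrt{\eps_n}.
\]
In particular, the recording of a network is within $C\sqrt{nT}/K$ of that of its averaged model.
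\end{theorem}

So if $\eps_n\to0$, the two networks can be coupled in such a way that, with probability tending to one, every neuron follows exactly the same path in both. Any distributional limit theorem for the neurons on $[0,T]$, such as a central limit theorem, passes from one network to the other.

To see what happens when $\eps_n$ is not small, define the following functions of the recording:
\begin{align}
\Delta^j(t_1,\dots,t_m)&=\frac1K\sum_{k\in\cN_j}\big[\E'(\eta^{jk}_{t_1}\otimes\dots\otimes\eta^{jk}_{t_m})\big]^1_2,\label{eq:Delta}\\
S_n&=\frac{K^{2-2m}}{m!}\sum_{j\in\mathbb N_n}\int_{[0,T]^m}|\Delta^j|^2 .\label{eq:S}
\end{align}
Since the lower moments agree, $K^{1-m}\Delta^j$ is the difference between the $m$th cumulants of the two inputs to neuron $j$. We will see that $\E S_n\le C\eps_n$. We call the synapses \emph{current-based} if $F_{jk}(u,z)$ does not depend on $u$. Then the $k$th term of \eqref{eq:Delta} depends on the path of neuron $k$ alone, because of the asymmetry of \eqref{eq:z}.

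\begin{theorem}\label{thm:sharp}
Consider a sequence of networks with current-based synapses, fixed constants in the hypotheses, $K\to\infty$ and $T=T_n\ge1$. Let the recording have law $\bP_1$.
\begin{enumerate}
\item[(i)] If $\eps_n$ is bounded and $S_n$ converges in probability to a constant $S$, then
\[
\TV(\bP_1,\bP_2)\to2\Phi\big(\tfrac12\sqrt S\big)-1 .
\]
\item[(ii)] If $\eps_n$ and $T$ are bounded, then $\TV(\bP_1,\bP_2)-\big(2\Phi(\tfrac12\sqrt{\E S_n})-1\big)\to0$.
\item[(iii)] Suppose that $\eps_n\to\infty$, that $nT\le K^R$ for a fixed $R$, and that
\begin{equation}\label{eq:nondeg}
\lim_{a\downarrow0}\limsup_{n\to\infty}\bP_1(S_n\le a\eps_n)=0 .
\end{equation}
Then $\TV(\bP_1,\bP_2)\to1$.
\end{enumerate}
\end{theorem}

Every one of these thresholds occurs.

\begin{proposition}\label{prop:every}
Let $c'=1$. For every $m\ge2$ there are two contracting edge models that agree to order $m-1$ and have the following property. Suppose that all in-degrees equal $K$, and that $K\ge n^a$ for a fixed $a>0$. Then $\TV(\bP_1,\bP_2)\to0$ if and only if $\eps_n\to0$, and $\TV(\bP_1,\bP_2)\to1$ if $\eps_n\to\infty$.
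\end{proposition}

For fixed $T$, the variance of synaptic noise can therefore be seen up to degree $n^{1/2}$, its third cumulant up to degree $n^{1/4}$, and its $m$th cumulant up to degree $n^{1/(2m-2)}$.

\section{Application}\label{sec:application}

\subsection{A Cortical Model with Noisy Delay Chains}

We take the excitatory--inhibitory network of \cite[Section 4.2]{AM}, and index its two populations together. The neurons are scalar, and each edge is a linear chain of $l$ noisy filters:
\begin{align*}
du^j_t&=\frac1{\tau_j}\Big(-u^j_t+I_j(t)+\frac1{n\varphi_n}\sum_{k\in\cN_j}J^{jk}\,\Phi\big(\alpha(z^{jk}_{l,t}-\theta)\big)\Big)dt+\sigma_j\,dW^j_t,\\
dz^{jk}_t&=\lambda_{jk}\big(u^k_t\,\mathbf e_1-Az^{jk}_t\big)dt+\sigma_z\,dW^{jk}_t .
\end{align*}
Here $J^{jk}=\pm1$, $\mathbf e_1$ is the first basis vector of $\R^l$, and $A$ has $1$ on the diagonal and $-1$ just below it. The delay $l/\lambda_{jk}$ may depend on the distance between the two neurons. The constants $l$, $\theta$, $\alpha>0$ and $\sigma_z>0$ are fixed.

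We assume that $\tau_j,\sigma_j,\lambda_{jk}$ lie in a fixed compact subset of $(0,\infty)$, that the $I_j$ are continuous, and that $I_j$ and $u^j_0$ are uniformly bounded. We take $\varphi_n=n^{-q}$ with $0\le q<1$, and assume that all in-degrees lie between two fixed positive multiples of $n\varphi_n$. By the Chernoff bound, this holds almost surely for large $n$ in the random graph of \cite{AM}, when its kernels $p_{\alpha\beta}$ are bounded below. Let $K$ be the largest in-degree, so that $K$ is of order $n^{1-q}$.

As in \cite{AM}, the variance starts in equilibrium. That is, $z^{jk}=\bar z^{jk}+\zeta^{jk}$, where $\bar z^{jk}$ is the noise-free chain started from zero and $\zeta^{jk}$ is a stationary centred Ornstein--Uhlenbeck process. The matrix $A+A^{T}$ is positive definite, so Hypothesis \ref{hyp:memory} holds with $\nu_0>0$.

Let $v_{jk}$ be the variance of $\zeta^{jk}_{l,t}$. A Gaussian integral, used in \cite{THF,AM}, gives
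\[
\E'\,\Phi\big(\alpha(z^{jk}_{l,t}-\theta)\big)=\Phi(a^{jk}_t),\qquad a^{jk}_t=\frac{\alpha(\bar z^{jk}_{l,t}-\theta)}{\sqrt{1+\alpha^2v_{jk}}} .
\]
The averaged model is therefore the same network with noise-free chains and a lower gain on each edge.

\subsection{Results}

\begin{corollary}\label{cor:cortex}
Let $D_n$ be the total variation distance between the recordings of the above network and of its averaged model, over a time $T=T_n\ge1$.
\begin{enumerate}
\item[(i)] $D_n\le C\sqrt{Tn^{2q-1}}$. The same bound holds if the averaged model is replaced by a Markov diffusion with $O(n\log n)$ variables and $n$ Brownian motions.
\item[(ii)] If $Tn^{2q-1}\to\infty$, then $D_n\to1$.
\item[(iii)] If $q=1/2$ and $T$ is fixed, then $D_n-\big(2\Phi(\tfrac12\sqrt{\E S_n})-1\big)\to0$, and $\E S_n$ stays between two positive constants.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The first statement is Theorem \ref{thm:upper} with $m=2$. For the second, note that $\bar z^{jk}_l=g_{\lambda_{jk}}*u^k$, where
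\[
g_\lambda(t)=\lambda^lt^{l-1}e^{-\lambda t}/(l-1)! .
\]
The map $\lambda\mapsto g_\lambda$ is holomorphic from $\{\operatorname{Re}\lambda>0\}$ into $L^1(0,\infty)$. Take $N$ Chebyshev points $\lambda_i$ of a compact interval in $(0,\infty)$ that contains the rates, with Lagrange polynomials $p_i$. Chebyshev interpolants of an analytic function converge geometrically \cite[Theorem 8.2]{Tr}. Applying this to each linear functional of norm one, we get
\[
\Big\|g_\lambda-\sum_{i=1}^Np_i(\lambda)g_{\lambda_i}\Big\|_{L^1}\le Ce^{-\nu N}.
\]
Now give each neuron $k$ just $N$ noise-free chains, with rates $\lambda_i$, and let the edge $k\mapsto j$ read the combination of their outputs with coefficients $p_i(\lambda_{jk})$. This is a diffusion of dimension $n(1+lN)$. Each $u^k$ is a bounded process plus an Ornstein--Uhlenbeck process, so $\sup_{k,t}\E|u^k_t|^2\le C$. The two inputs to a neuron, as functionals of the recording, thus differ by at most $Ce^{-\nu N}$ in $L^2$. By Girsanov's theorem (see \eqref{eq:pinsker}), the recordings are within $C\sqrt{nT}e^{-\nu N}$. Choose $N=\lceil\nu^{-1}\log K\rceil$.

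(ii) and (iii). We verify \eqref{eq:nondeg}. Let $\phi_2(\cdot,\cdot\,;r)$ be the standard bivariate normal density with correlation $r$, and set
\[
\varrho_{jk}(t)=\frac{\alpha^2\operatorname{Cov}(\zeta^{jk}_{l,0},\zeta^{jk}_{l,|t|})}{1+\alpha^2v_{jk}},\qquad w_{jk}=\frac{KJ^{jk}}{n\varphi_n\tau_j\sigma_j}.
\]
The bivariate normal distribution function has derivative $\phi_2$ with respect to $r$. Hence
\begin{equation}\label{eq:cortexDelta}
\Delta^j(s,t)=\frac1K\sum_{k\in\cN_j}w_{jk}^2\int_0^{\varrho_{jk}(t-s)}\phi_2(a^{jk}_s,a^{jk}_t;r)\,dr .
\end{equation}
By compactness there is $\delta_0\in(0,1]$ such that $\varrho_{jk}(t-s)\ge\nu$ on the band $|t-s|\le\delta_0$. On this band every term of \eqref{eq:cortexDelta} is positive. It is at least a constant $\nu_R>0$ when $|a^{jk}_s|,|a^{jk}_t|\le R$.

Since $\E|a^{jk}_t|^2\le C$, with probability at least $1-C/R^2$ this last condition holds for at least half of the triples (edge, $s$, $t$) with $(s,t)$ in the band. On that event the integrals of the $\Delta^j$ over the band add up to at least $\nu\nu_RnT$. The Cauchy--Schwarz inequality then gives $S_n\ge\nu\nu_R^2\eps_n$. This proves \eqref{eq:nondeg}, and also $\E S_n\ge\nu\eps_n$.

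Part (iii) now follows from Theorem \ref{thm:sharp}(ii). For (ii), shortening the recording can only decrease $D_n$. So we may replace $T$ by $\min(T,K^2)$ and apply Theorem \ref{thm:sharp}(iii).
\end{proof}

The reduction in (i) concerns the dimension of the state and the number of noises. Evaluating the drift still involves every edge.

\section{Proof Outline}\label{sec:outline}

In the filtration of the recording, the drift of $B^j$ is the conditional mean of $b^j$. We first show that this filter can be restarted at logarithmic distance in the past. On such a short window it can be expanded in powers of $1/K$, and the expansions for the two models compared.

Since $\sigma_j$ is injective, $u$ and $B=(B^j)$ generate the same filtration $(\cG_t)$, and we identify the recording with $B$. Under the reference measure $\mathbb P_0$, the $B^j$ are independent Brownian motions, independent of the edge noise $\omega=(z^{jk}_0,W^{jk})$, and $u,z$ solve \eqref{eq:u} and \eqref{eq:z}. Call a measure \emph{admissible} if it is obtained from $\mathbb P_0$ by giving each $B^j$ an adapted drift bounded by $C_0$. The network itself is the admissible measure with drifts $b^j$.

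We always take the product with a second space that carries an independent copy $\omega'$ of the edge noise, and $\E'$ integrates over $\omega'$. In this section and the next, $Y=O(a)$ means that for every finite $p$ we have $\|Y\|_p\le Ca$ for $K\ge K_0(p)$. The bound is uniform over neurons, times and admissible measures.

Fix a neuron $j$, which we often drop from the notation, and a time $t$. Put
\[
L=(\log K)^2,\qquad s=(t-L)^+ .
\]
The \emph{free replica} of an edge is the solution of \eqref{eq:z} with the recorded input and the noise $\omega'$. Let $y^k,\eta^k$ be its output and centred output, for $k\in\cN_j$. Define
\begin{equation}\label{eq:defs}
\begin{gathered}
\bar b=\frac1K\sum_k\E'y^k,\qquad h=\frac1K\sum_k\eta^k,\qquad dV_r=dB^j_r-\bar b_r\,dr,\\
M=\int_s^th_r\cdot dV_r,\qquad Q=\int_s^t|h_r|^2\,dr,\qquad X=M-\tfrac12Q .
\end{gathered}
\end{equation}
The \emph{restarted filter} is
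\begin{equation}\label{eq:beta}
\beta^j_t=\bar b_t+\frac{\E'(h_te^X)}{\E'e^X}.
\end{equation}
It is a function of the recording up to time $t$, and we take a progressively measurable version. It is a weighted average of $\bar b_t+h_t$, so $|\beta^j_t|\le C_0$. Let $\hat\bP_1,\hat\bP_2$ be the laws of the recording when each $B^j$ has drift $\beta^j$, computed from the first and second model respectively.

\begin{lemma}\label{lem:restart}
For every $R$ there is $C_R$ such that $\TV(\bP_i,\hat\bP_i)\le C_R\sqrt{nT}\,K^{-R}$ for $i=1,2$.
\end{lemma}

The two models have the same $\bar b$, and hence the same $V$. For any $0\le s'\le t$, let $I^k_a(s')$ be the $a$-fold iterated It\^o integral of $\int\eta^k\cdot dV$ over $[s',t]$. Define
\[
\Gamma^j_t(s')=\frac1K\sum_{k\in\cN_j}\big[\E'\big(\eta^k_t\,I^k_{m-1}(s')\big)\big]^1_2 .
\]

\begin{lemma}\label{lem:expand}
$[\beta^j_t]^1_2=K^{1-m}\,\Gamma^j_t(s)+O(L^{4m}K^{-m})$.
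\end{lemma}

The leading term carries no power of $L$, because it is made of cumulants.

\begin{lemma}\label{lem:decay}
For $0\le s'\le s''\le t$, we have $\Gamma^j_t(s')=O(1)$ and $\Gamma^j_t(s')-\Gamma^j_t(s'')=O(e^{-\nu(t-s'')})$. Moreover $\Delta^j(t_1,\dots,t_m)=O(e^{-\nu\max|t_a-t_b|})$.
\end{lemma}

The last bound gives $\E S_n\le C\eps_n$. Finally, set
\[
\Sigma_n=\sum_{j\in\mathbb N_n}\int_0^T\big|[\beta^j_t]^1_2\big|^2\,dt .
\]

\begin{lemma}\label{lem:info}
Suppose that the synapses are current-based and that $K\to\infty$. Under $\bP_1$, we have $\E|\Sigma_n-S_n|=o(\eps_n)$. If $T$ is bounded, then also $\E|S_n-\E S_n|=o(\eps_n)$.
\end{lemma}

We use Girsanov's theorem in the following form. Let $\mathbf Q,\mathbf Q'$ be the laws under which $B$ has bounded $(\cG_t)$-adapted drifts $\beta,\beta'$. Then
\[
d\mathbf Q'/d\mathbf Q=\exp(-\mathcal M_T-\tfrac12\langle\mathcal M\rangle_T),
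\]
where $\mathcal M$ is a continuous $\mathbf Q$-martingale with $\langle\mathcal M\rangle_T=\sum_j\int_0^T|\beta^j-\beta'^j|^2dt$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(\mathbf Q,\mathbf Q')\le\tfrac12\big(\E^{\mathbf Q}\langle\mathcal M\rangle_T\big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $nT\ge1$, there is nothing to prove for bounded $K$. For large $K$, apply Lemmas \ref{lem:expand} and \ref{lem:decay} under the admissible measure whose drifts are the filters of the first model. They give $\E\Sigma_n\le C\eps_n$. Thus $\TV(\hat\bP_1,\hat\bP_2)\le C\sqrt{\eps_n}$ by \eqref{eq:pinsker}. Lemma \ref{lem:restart} with $R=m-1$ and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In each case $nT$ is bounded by a power of $K$, so $\TV(\bP_i,\hat\bP_i)\to0$ by Lemma \ref{lem:restart}. We may therefore work with $\hat\bP_1$ and $\hat\bP_2$, and any convergence in probability under $\bP_1$ also holds under $\hat\bP_1$. By the time-change theorem, under $\hat\bP_1$ we have
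\[
\Lambda_n:=\frac{d\hat\bP_2}{d\hat\bP_1}=\exp\big(-w_n(\Sigma_n)-\tfrac12\Sigma_n\big)
\]
for a standard Brownian motion $w_n$. Also $\TV(\hat\bP_1,\hat\bP_2)=\E(1-\Lambda_n)^+$.

In case (i), Lemma \ref{lem:info} gives $\Sigma_n\to S$ in probability. Hence $\log\Lambda_n$ converges in law to a Gaussian variable with mean $-S/2$ and variance $S$. Bounded convergence and a Gaussian integral give the limit $2\Phi(\sqrt S/2)-1$.

In case (ii), apply (i) along subsequences on which $\E S_n$ converges, using the second part of Lemma \ref{lem:info}.

In case (iii), Lemma \ref{lem:info} and \eqref{eq:nondeg} give $\Sigma_n\to\infty$ in probability. By the strong law for Brownian motion, $\Lambda_n\to0$ in probability.
\end{proof}

\section{Proof Details}\label{sec:details}

Section \ref{sec:basic} collects estimates on the replicas. Section \ref{sec:forget} proves Lemma \ref{lem:restart}, Section \ref{sec:match} proves Lemmas \ref{lem:expand} and \ref{lem:decay}, and Section \ref{sec:information} proves Lemma \ref{lem:info}. For an averaged model, $\eta^k=0$, $\beta=\bar b$ and $\hat\bP=\bP$, so the estimates that concern it alone are trivial.

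\subsection{Estimates for the Replicas}\label{sec:basic}

When $s>0$ we also need the \emph{continued replica} of an edge. It equals the true edge up to time $s$, and then solves \eqref{eq:z} with the recorded input and the increments of $\omega'$. Definitions \eqref{eq:defs} and \eqref{eq:beta} make sense for it too, and we denote the resulting filter by $\beta^+_t$. Everything in this subsection applies to both kinds of replica. In both cases, the $\eta^k$ are bounded, centred and independent under $\E'$.

Under an admissible measure, $V$ is a Brownian motion plus a drift bounded by $2C_0$. So for an adapted process $g$, an interval $J$ and $p\ge2$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:bdg}
\Big\|\int_Jg_r\cdot dV_r\Big\|_p\le C(1+|J|)\sup_{r\in J}\|g_r\|_p .
\end{equation}

\begin{lemma}\label{lem:size}
Let $\delta=LK^{-1/2}$. Then $h_r=O(K^{-1/2})$, $M=O(\delta)$, $Q=O(\delta^2)$ and $e^{|M|+Q}=O(1)$. For large $K$, we have $\E'e^{\lambda X}\ge1/2$ almost surely for all $\lambda\in[0,1]$.
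\end{lemma}

\begin{proof}
Hoeffding's inequality gives $\E'\exp(\nu K|h_r|^2)\le2$. With \eqref{eq:bdg}, this proves the first three bounds. By Jensen's inequality in time, it also gives $\E\E' e^{pLQ}\le2$ as soon as $pL^2\le\nu K$.

Write $M=M'+M''$, where $M'$ is the martingale part. Then $|M''|\le2C_0\sqrt{LQ}\le C_0(1+LQ)$. The exponential supermartingale and the Cauchy--Schwarz inequality give $\|e^{\pm M'}\|_p^p\le\|e^{2p^2Q}\|_1^{1/2}$. This proves the fourth bound.

Finally, $V$ does not depend on $\omega'$ and $\E'h_r=0$, so $\E'M=0$. Jensen's inequality gives $\E'e^{\lambda X}\ge\exp(-\frac12\E'Q)\ge\exp(-CL/K)$.
\end{proof}

\begin{lemma}\label{lem:memory}
Let $z,\tilde z$ solve \eqref{eq:z} with the recorded input, each with the prescribed initial law. Suppose that their driving Brownian motions have the same increments after time $\tau$. Then their outputs at any time $r\ge\tau$ differ by $O(e^{-\nu(r-\tau)})$.
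\end{lemma}

\begin{proof}
The outputs are bounded, so the claim is trivial if $T\le T_0$. Suppose that $\nu_0>0$, and let $D(r)=\|z_r-\tilde z_r\|_2^2$. Then $D(0)\le4C_0$. It\^o's formula and Hypothesis \ref{hyp:memory} give $D'\le-2\nu_0D+4C_0^2$ before time $\tau$, and $D'\le-2\nu_0D$ afterwards. Since $F_{jk}$ is Lipschitz, this is the claim for $p=2$. The other exponents follow because $F_{jk}$ is bounded.
\end{proof}

Let $\kappa'$ denote a joint cumulant under $\E'$. Recall that it is multilinear, that it is a fixed polynomial in the mixed moments, and that it vanishes if its arguments split into two independent groups. A \emph{variable of age $i$}, for $i=0,1,\dots$, is one of
\[
g_r,\qquad\int_Jg_r\cdot dV_r,\qquad\int_J|g_r|^2\,dr .
\]
Here $g$ is $h$ or one of the $\eta^k$, and the time $r$ or the interval $J$ lies in $[t-i-1,t-i]\cap[0,t]$. For the continued replica we only use times in $[s,t]$.

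\begin{lemma}\label{lem:cumulant}
Fix $a\ge1$. If $Y_0,\dots,Y_a$ have ages $i_0,\dots,i_a$, then
\[
\kappa'(Y_0,\dots,Y_a)=O\big(e^{-\nu(\max i_b-\min i_b)}\big),
\]
with constants that may depend on $a$.
\end{lemma}

\begin{proof}
Each $Y_b$ is $O(1)$ by \eqref{eq:bdg}, and so is the cumulant. Let $D=\max i_b-\min i_b$. We may assume that $D>2a$. Then there are two ages $i<i'$, with none in between, such that $i'-i\ge D/a$. Put $\tau=t-i'$. The variables of age at least $i'$ involve only times up to $\tau$. The others involve only times after $\tau+D/a-1$.

Recompute the variables in the second group, replacing $\omega'$ up to time $\tau$ by an independent copy. Keep $V$ and the means $\E'y^k$ unchanged. By Lemma \ref{lem:memory} and \eqref{eq:bdg}, each variable changes by $O(e^{-\nu D/a})$. By H\"older's inequality, so does the cumulant. The two groups are now independent under the expectation over $\omega'$ and its copy, so the new cumulant is zero.
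\end{proof}

\subsection{Restarting the Filter}\label{sec:forget}

\begin{lemma}\label{lem:forget}
If $s>0$, then $\beta_t-\beta^+_t=O(K^{-R})$ for every integer $R\ge1$.
\end{lemma}

\begin{proof}
For either kind of replica, put $\psi(\lambda)=\E'(h_te^{\lambda X})/\E'e^{\lambda X}$. The derivative $\psi^{(a)}(\lambda)$ is the joint cumulant of $h_t$ and $a$ copies of $X$, under the law of $\omega'$ tilted by $e^{\lambda X}$. It is a polynomial in the tilted moments, homogeneous of degree $a$ in $X$. By Lemma \ref{lem:size} and H\"older's inequality, it is $O(\delta^a)$ uniformly in $\lambda\in[0,1]$. Since $\psi(0)=0$ and $\delta^{2R+1}\le CK^{-R}$, Taylor's formula gives
\[
\psi(1)=\sum_{a=1}^{2R}\frac1{a!}\,\kappa'(h_t,\underbrace{X,\dots,X}_{a})+O(K^{-R}).
\]
Cut $M$ and $Q$ at the times $t-1,t-2,\dots$, and expand by multilinearity. This produces at most $CL^{2R}$ cumulants, each containing the variable $h_t$ of age zero. Those that also contain a variable of age greater than $L/2$ are $O(e^{-\nu L})$, by Lemma \ref{lem:cumulant}.

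The others involve only times in $[t-L/2-1,t]$. The free and continued replicas have the same noise after $s=t-L$. So by Lemma \ref{lem:memory}, their values of $h$ and $\bar b$ differ by $O(e^{-\nu L})$ at these times. By \eqref{eq:bdg} and H\"older's inequality, the same is true of the remaining cumulants. Altogether,
\[
\beta_t-\beta_t^+=O(K^{-R}+L^{2R}e^{-\nu L}),
\]
and $e^{-\nu L}=K^{-\nu\log K}$ is smaller than any power of $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:restart}]
We may assume that $K$ is large, and we work under the measure of the network. Its density with respect to $\mathbb P_0$, up to time $t$, is $\prod_j\mathcal E^j_{0,t}$, where
\[
\mathcal E^j_{s,t}=\exp\Big(\int_s^tb^j_r\cdot dB^j_r-\frac12\int_s^t|b^j_r|^2\,dr\Big).
\]
Let $\mathcal H_s$ be generated by $\omega$ up to time $s$ if $s>0$, and let it be trivial if $s=0$. Under $\mathbb P_0$, the noises of the different edges are independent of each other and of $B$. Both $b^j$ and $\mathcal E^j$ depend only on $B$ and on the noises of the edges into $j$. So in Bayes' formula the factors of the other neurons cancel, as does $\mathcal E^j_{0,s}$. This leaves
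\[
\E(b^j_t\mid\cG_t\vee\mathcal H_s)=\frac{\E_0(b^j_t\,\mathcal E^j_{s,t}\mid\cG_t\vee\mathcal H_s)}{\E_0(\mathcal E^j_{s,t}\mid\cG_t\vee\mathcal H_s)} .
\]
The conditional expectations on the right are averages over the continued replica if $s>0$, and over the free replica if $s=0$. The input of the replica is $\bar b+h$, and
\[
(\bar b+h)\cdot dB^j-\tfrac12|\bar b+h|^2dr=\big(\bar b\cdot dB^j-\tfrac12|\bar b|^2dr\big)+\big(h\cdot dV-\tfrac12|h|^2dr\big).
\]
The first bracket does not depend on $\omega'$ and cancels. The ratio is therefore $\beta^+_t$ if $s>0$, and $\beta_t$ if $s=0$.

Let $\hat b^j_t=\E(b^j_t\mid\cG_t)$. If $s=0$, then $\hat b^j_t=\beta^j_t$. If $s>0$, then $\hat b^j_t-\beta^j_t=\E(\beta^+_t-\beta_t\mid\cG_t)$, because $\beta_t$ is $\cG_t$-measurable. By Lemma \ref{lem:forget}, in both cases $\|\hat b^j_t-\beta^j_t\|_2\le C_RK^{-R}$.

By the innovation theorem \cite[Section 7.4]{LS}, the processes $B^j-\int\hat b^j\,dt$ are independent $(\cG_t)$-Brownian motions. Thus the recording has the law under which $B^j$ has drift $\hat b^j$, and \eqref{eq:pinsker} finishes the proof.
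\end{proof}

\subsection{Matching the Moments}\label{sec:match}

From now on, replicas are free unless we say otherwise. Consider a term of the form
\begin{equation}\label{eq:term}
\E'\,I(k_1,\dots,k_a)\qquad\text{or}\qquad\E'\big(\eta^{k_0}_t\,I(k_1,\dots,k_a)\big),
\end{equation}
where $I(k_1,\dots,k_a)$ is the iterated It\^o integral of $\eta^{k_1}\cdot dV,\dots,\eta^{k_a}\cdot dV$ over an interval ending at $t$. We claim that
\begin{equation}\label{eq:rule}
\begin{gathered}
\text{the term vanishes if some index occurs exactly once, and}\\
\text{it is the same in both models if every index occurs at most $m-1$ times.}
\end{gathered}
\end{equation}
Indeed, the $\eta^k$ are bounded and continuous, so $I$ is the $L^2$ limit of its iterated Riemann sums. In a Riemann sum the increments of $V$ can be taken outside $\E'$. What remains is a mixed moment of the $\eta^k$, which factorizes over distinct indices. Claim \eqref{eq:rule} follows, since the $\eta^k$ are centred and their moments agree up to order $m-1$.

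\begin{proof}[Proof of Lemma \ref{lem:expand}]
Let $I_a$ be the $a$-fold iterated integral of $\int h\cdot dV$ over $[s,t]$. It is the coefficient of $\lambda^a$ in the stochastic exponential $\exp(\lambda M-\lambda^2Q/2)$. By Lemma \ref{lem:size}, the $a$th derivative of this exponential is $O(\delta^a)$ uniformly in $\lambda\in[0,1]$. Taylor's formula to order $2m$ therefore gives
\begin{align*}
\mathsf N&:=\E'(h_te^X)=\sum_{a=1}^{2m}\E'(h_tI_a)+O(K^{-m}),\\
\mathsf D&:=\E'e^X=1+\sum_{a=1}^{2m}\E'I_a+O(K^{-m}).
\end{align*}
Substitute $h=K^{-1}\sum_k\eta^k$. We obtain sums of terms \eqref{eq:term}, with one factor $K^{-1}$ for each index. Each term is $O(L^{2m})$ by \eqref{eq:bdg}.

Group the terms by their pattern of coinciding indices. Suppose that a pattern has $g$ distinct indices, with multiplicities $n_1,\dots,n_g$. It accounts for at most $K^g$ terms, and so contributes
\[
O\big(L^{2m}K^{-\sum_i(n_i-1)}\big).
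\]
By \eqref{eq:rule}, we may assume that every $n_i\ge2$. Hence $\mathsf N$ and $\mathsf D-1$ are $O(L^{2m}K^{-1})$.

Again by \eqref{eq:rule}, a pattern contributes to the difference between the models only if some $n_i\ge m$. In that case $\sum_i(n_i-1)\ge m$, unless $g=1$ and $n_1=m$. In $\mathsf N$, this exceptional pattern contributes exactly $K^{1-m}\Gamma^j_t(s)$ to the difference. Thus
\[
[\mathsf N]^1_2=K^{1-m}\Gamma^j_t(s)+O(L^{2m}K^{-m}),
\]
and both $[\mathsf N]^1_2$ and $[\mathsf D]^1_2$ are $O(L^{2m}K^{1-m})$. Using subscripts for the two models, we have
\[
[\beta_t]^1_2=\frac{\mathsf N_1}{\mathsf D_1}-\frac{\mathsf N_2}{\mathsf D_2}
=[\mathsf N]^1_2-[\mathsf N]^1_2\,\frac{\mathsf D_1-1}{\mathsf D_1}-\frac{\mathsf N_2\,[\mathsf D]^1_2}{\mathsf D_1\mathsf D_2}.
\]
Since $\mathsf D_1,\mathsf D_2\ge1/2$, the last two terms are $O(L^{4m}K^{-m})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
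Fix $k$, and let $M^k=\int_{s'}^t\eta^k\cdot dV$ and $Q^k=\int_{s'}^t|\eta^k|^2dr$. Consider the formal power series
\[
\frac{\E'\big(\eta^k_t\exp(\lambda M^k-\lambda^2Q^k/2)\big)}{\E'\exp(\lambda M^k-\lambda^2Q^k/2)}
=\frac{\sum_a\lambda^a\,\E'(\eta^k_tI^k_a)}{\sum_a\lambda^a\,\E'I^k_a}.
\]
We compute the coefficient of $\lambda^{m-1}$ in two ways. On the right, it is $\E'(\eta^k_tI^k_{m-1})$ plus a polynomial in the $\E'(\eta^k_tI^k_a)$ with $a\le m-2$ and the $\E'I^k_a$ with $a\le m-1$. By \eqref{eq:rule}, this polynomial is the same in both models. On the left, we use the generating function of the cumulants. This gives
\[
\big[\E'(\eta^k_tI^k_{m-1})\big]^1_2=\sum_{a+2a'=m-1}\frac{(-1/2)^{a'}}{a!\,a'!}\Big[\kappa'\big(\eta^k_t,\underbrace{M^k,\dots,M^k}_{a},\underbrace{Q^k,\dots,Q^k}_{a'}\big)\Big]^1_2 .
\]
Cut $M^k$ and $Q^k$ at $s''$ and at $t-1,t-2,\dots$, and expand. At most $C(i+1)^m$ of the resulting cumulants have greatest age $i$, and each of them is $O(e^{-\nu i})$ by Lemma \ref{lem:cumulant}. Summing over $i$ and averaging over $k$ gives $\Gamma^j_t(s')=O(1)$.

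The difference $\Gamma^j_t(s')-\Gamma^j_t(s'')$ consists of the cumulants that contain an integral over part of $[s',s'']$. These have greatest age at least $t-s''-1$, which gives the second bound.

Finally, since the lower moments agree, the moments in \eqref{eq:Delta} may be replaced by cumulants. Lemma \ref{lem:cumulant} then gives the bound on $\Delta^j$.
\end{proof}

\subsection{Computing the Information}\label{sec:information}

We now prove Lemma \ref{lem:info}, working under the measure of the first network. The kernel $\Delta^j$ is random, and through the loops of the graph it depends on $W^j$. We show that on a window of fixed length it is nearly determined at the start of the window.

Fix $\ell\ge1$. In this subsection $s=(t-\ell)^+$. The symbol $o(1)$ refers to $K\to\infty$ with $\ell$ fixed, uniformly in $j$ and $t$. Let $\cF_s$ be the full past of the network at time $s$ if $s>0$, and let it be trivial if $s=0$. Write $\E_s$ for the conditional expectation given $\cF_s$.

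\medskip\noindent\emph{Step 1: decoupling on a window.}
Let $(\tilde u,\tilde z)$ coincide with $(u,z)$ up to time $s$. Afterwards, let it solve \eqref{eq:u}--\eqref{eq:z} with the same $W^j$ and $W^{jk}$, but with $b^j_r$ replaced by $\E_sb^j_r$. Given $\cF_s$, the path $\tilde u^k$ is a function of the increments of $W^k$ alone. Hence the terms of
\[
\tilde b^j_r=\frac1K\sum_{k\in\cN_j}F_{jk}(\tilde z^{jk}_r)
\]
are conditionally independent, and $\|\tilde b^j_r-\E_s\tilde b^j_r\|_2\le CK^{-1/2}$.

Let $D(r)$ be the largest of the numbers $\E|u^j_r-\tilde u^j_r|^2$ and $\E|z^{jk}_r-\tilde z^{jk}_r|^2$. Conditional expectation is an orthogonal projection, so
\[
\E|b^j_r-\E_sb^j_r|^2\le\E|b^j_r-\E_s\tilde b^j_r|^2\le C\big(D(r)+K^{-1}\big).
\]
It\^o's formula and Hypotheses \ref{hyp:reg} and \ref{hyp:memory} now give $D(r)\le C\int_s^r(D(r')+K^{-1})\,dr'$. By Gronwall's inequality, $D\le C_\ell/K$ on $[s,t]$.

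The same estimate for \eqref{eq:z} applies to a replica of either model, free or continued. If its input $u^k$ is replaced by $\tilde u^k$, its output on $[s,t]$ changes by $o(1)$ in $L^2$. Outputs are bounded, so this holds in every $L^p$.

\medskip\noindent\emph{Step 2: the true input is close to $\bar b$.}
Let $b^+_t$ be the input to neuron $j$ from the replicas continued from time $s$ (the free replicas if $s=0$). Let $\tilde b^+_t$ be the same quantity with $\tilde u$ in place of $u$. Given $\cF_s$, the variables $\tilde b^+_t$ and $\tilde b^j_t$ have the same law. So both are within $CK^{-1/2}$ of $\E_s\tilde b^j_t$ in $L^2$, and Step 1 gives $\|b^j_t-b^+_t\|_2=o(1)$.

By Lemma \ref{lem:memory}, $b^+_t$ differs from $\bar b_t+h_t$ by $O(e^{-\nu\ell})$. Also $h_t=O(K^{-1/2})$. Letting $K\to\infty$ and then $\ell\to\infty$, and using boundedness, we get
\begin{equation}\label{eq:bclose}
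\sup_{j,\,t\le T}\|b^j_t-\bar b^j_t\|_p\to0\qquad\text{for every finite }p .
\end{equation}

\medskip\noindent\emph{Step 3: a law of large numbers.}
For a tensor kernel $g$, let $\mathcal I^j(g)$ be the iterated Wiener integral of $g(t_1,\dots,t_{m-1},t)$ against $dW^j_{t_1}\cdots dW^j_{t_{m-1}}$, over $s<t_1<\dots<t_{m-1}<t$. Let $q^j_t(s)$ be the integral of $|\Delta^j(t_1,\dots,t_{m-1},t)|^2$ over the same simplex. Write $\tilde\Delta^j$ for the kernel \eqref{eq:Delta} evaluated at $\tilde u$.

In the definition of $\Gamma^j_t(s)$, replace the inputs $u^k$ by $\tilde u^k$, and replace $dV=dW^j+(b^j-\bar b^j)\,dr$ by $dW^j$. By Step 1, \eqref{eq:bclose}, \eqref{eq:bdg} and H\"older's inequality, this changes $\Gamma^j_t(s)$ by $o(1)$ in $L^2$.

The synapses are current-based and $j\notin\cN_j$. So the new integrands depend only on $\cF_s$, $\omega'$ and $(\tilde u^k)_{k\in\cN_j}$, which are jointly independent of the increments of $W^j$ after $s$. We can therefore take $\E'$ inside the integrals, and the result is $\mathcal I^j(\tilde\Delta^j)$.

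The kernel $\tilde\Delta^j$ is an average of bounded terms that are independent given $\cF_s$. Hence, uniformly in the time arguments,
\begin{equation}\label{eq:kernel}
\|\tilde\Delta^j-\E_s\tilde\Delta^j\|_2\le CK^{-1/2},\qquad\|\Delta^j-\tilde\Delta^j\|_2=o(1),
\end{equation}
where the second estimate comes from Step 1. Put $Z^j=\mathcal I^j(\E_s\tilde\Delta^j)$. It\^o's isometry and \eqref{eq:kernel} give
\[
\|\Gamma^j_t(s)-Z^j\|_2=o(1),\qquad\big\|\E_s|Z^j|^2-q^j_t(s)\big\|_1=o(1).
\]
Given $\cF_s$, the $Z^j$ are independent and have fourth moments at most $C_\ell$. Since $n\ge K\to\infty$, Chebyshev's $L^2$ estimate for their average yields
\begin{equation}\label{eq:lln}
\E\Big|\frac1n\sum_{j\in\mathbb N_n}\big(|\Gamma^j_t(s)|^2-q^j_t(s)\big)\Big|=o(1).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
By Lemmas \ref{lem:expand} and \ref{lem:decay}, once $L\ge\ell$,
\[
K^{2m-2}\big|[\beta^j_t]^1_2\big|^2=|\Gamma^j_t(s)|^2+O(e^{-\nu\ell}+L^{4m}K^{-1}),\qquad q^j_t(s)=q^j_t(0)+O(e^{-\nu\ell}).
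\]
The function $|\Delta^j|$ is symmetric in its arguments, so
\[
S_n=K^{2-2m}\sum_j\int_0^Tq^j_t(0)\,dt .
\]
Integrating \eqref{eq:lln} over $t$, we obtain $\limsup\eps_n^{-1}\E|\Sigma_n-S_n|\le Ce^{-\nu\ell}$. Letting $\ell\to\infty$ proves the first assertion of Lemma \ref{lem:info}.

If $T$ is bounded, take $\ell\ge T$, so that $s=0$. Then \eqref{eq:kernel} says that the bounded kernel $\Delta^j$ is within $o(1)$ of a deterministic one. This proves the second assertion. \qed

\appendix
\section{Edge Models that Attain the Rate}

We prove Proposition \ref{prop:every}. Let $\zeta$ be a stationary standard Ornstein--Uhlenbeck process. Choose a bounded Lipschitz function $\chi$ such that $\chi(\zeta_0)$ has a nonzero $m$th cumulant. Such a function exists. Indeed, the $m$th cumulant of a Bernoulli variable with small mean $p$ is $p+O(p^2)$, and we can approximate the indicator of a half-line.

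Let $a_1,\dots,a_m$ be the roots of $P(x)=\prod_{i=1}^m(x-i)$. Let $a'_1,\dots,a'_m$ be the roots of $P(x)+\epsilon$, where $\epsilon\neq0$ is small enough for them to be real. By Newton's identities, the two families have the same power sums of orders $1,\dots,m-1$, while
\[
\pi_m:=\sum_ia_i^m-\sum_i(a'_i)^m\neq0 .
\]

Start from any contracting current-based edge model with scalar output. Attach to every edge $m$ independent copies $\zeta^1,\dots,\zeta^m$ of $\zeta$. Add $\sum_ia_i\chi(\zeta^i_t)$ to its output in the first model, and $\sum_ia'_i\chi(\zeta^i_t)$ in the second. Both models satisfy Hypotheses \ref{hyp:reg} and \ref{hyp:memory} with $\nu_0>0$.

The joint cumulants of order $r$ of the added process are those of $\chi(\zeta)$, multiplied by the $r$th power sum. So the models agree to order $m-1$, and $\Delta^j(t_1,\dots,t_m)$ is $\pi_m$ times the joint cumulant of $\chi(\zeta_{t_1}),\dots,\chi(\zeta_{t_m})$. This kernel is deterministic, continuous, invariant under time shifts, and nonzero on the diagonal. Hence $S_n$ is deterministic and $\nu\eps_n\le S_n\le C\eps_n$.

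If $\eps_n\to0$, then Theorem \ref{thm:upper} shows that the distance tends to zero. If $\eps_n\to\infty$, shorten $T$ to $\min(T,K^{2m-2})$. Then $nT$ is bounded by a power of $K$, and Theorem \ref{thm:sharp}(iii) shows that the distance tends to one. Finally, suppose that $\eps_n$ does not tend to zero. Along a subsequence, either $\eps_n\to\infty$, or $\eps_n$ is bounded and $S_n\to S>0$. In the latter case the distance has a positive limit by Theorem \ref{thm:sharp}(i). In neither case does it tend to zero. \qed

\end{document}
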